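# Mixed-Integer Quadratic Optimization with One Second-Order Cone or Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a rational quadratic function over the mixed-integer points of a rational polyhedron, subject to one second-order cone constraint or, more generally, one rational quadratic inequality. Convexity, boundedness and constraint qualifications are not assumed. We prove that a finite optimal value is always an algebraic number, although it may be irrational and unattained. We also give an algorithm that decides infeasibility and unboundedness, and otherwise returns an exactly feasible point whose value is within any prescribed tolerance of the optimum. No running-time bound is claimed, and attainment is not decided. An example shows that exact comparison of the optimal value with an algebraic threshold contains an exponential Diophantine problem.

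**Keywords** Mixed-integer quadratic programming · Second-order cone · Unbounded feasible region · Computability

**Mathematics Subject Classification** 90C11 · 90C20 · 90C26 · 11D09

## 1 Introduction

We study the problem

$$
\theta^*:=\inf\{f(w):\ g(w)\le 0,\ \ w\in P_0\cap(\mathbb Z^{n_1}\times\mathbb R^{n_2})\},\tag{MI-QC}
$$

where $f$ and $g$ are rational polynomials of degree at most two and $P_0$ is a rational polyhedron. A rational second-order cone constraint $\sqrt{w^TBw}\le c^Tw$ consists of one quadratic and one linear inequality, so it fits this format.

Guo, Deng, Fang, Wang and Xing [6] treated continuous variables, one second-order cone and linear equations. They observed that the difficulties come from unbounded regions, where the optimal value may be $-\infty$, or finite but unattained. Once some variables are integers, it is unclear whether any algorithm can recognize unboundedness or approximate $\theta^*$.

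With enough quadratic constraints, none can: feasibility is undecidable by Jeroslow [8]. The optimal value of a single instance can even be a noncomputable number. Indeed, take a noncomputable $\alpha>0$ for which the pairs of positive integers with $a/b>\alpha$ are recursively enumerable. Describe these pairs by quadratic equations [10], and minimize $z$ subject to $bz\ge a$.

The closest positive results are the following. For linear problems, a finite optimal value is rational and attained, by Meyer [11]. Without the constraint $g\le0$, Del Pia, Dey and Molinaro [4] placed the decision problem in NP, and Ari and Hildebrand [1] decide and certify unboundedness. Khachiyan and Porkolab [9] solve integer problems over convex semialgebraic sets. Siegel [15] decided one quadratic equation in integers, and Grunewald and Segal [5] allowed sign constraints. None of these results covers (MI-QC), even when the constraint is a second-order cone.

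**Theorem 1.1** *Consider problem (MI-QC) with rational data.*

*(i) If $\theta^*$ is finite, then it is an algebraic number.*

*(ii) There is an algorithm that decides whether $\theta^*$ is $+\infty$, $-\infty$ or finite. In the last case, given a rational $\varepsilon>0$, it returns a feasible point $w$ with algebraic coordinates and $f(w)\le\theta^*+\varepsilon$.*

Continuous variables change the nature of the problem. Eliminating just one of them can produce a cubic inequality in the integer variables, and the attainable objective values need not be discrete. In Example 5.1, the optimal value is approached only along the solutions of a Pell equation.

The proof rests on a rounding theorem (Theorem 4.1). Take a feasible sequence of the continuous relaxation whose relaxed integer variables move away from every rational hyperplane. Its limiting objective value can be matched by mixed-integer points, unless an arithmetic obstruction on a quadric intervenes. That obstruction is decidable. Our use of Kronecker's theorem and rational slices follows the spirit of [9], and our multipliers are analogous to those of the S-lemma [14].

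Section 2 fixes a standard form and introduces the sequences. Section 3 develops the tools for integer variables. Section 4 proves the rounding theorem and Theorem 1.1. Sections 5 and 6 contain examples and closing remarks.

## 2 Notations and Preliminaries

We write $G[x]=x^TGx$, $|x|$ for the Euclidean norm, $\partial_d$ for a directional derivative, and $0^+P$ for the recession cone of $P$. Vector inequalities are componentwise, and $\mathbf 1=(1,1)$. The *rational hull* of a set is the smallest rational linear subspace containing it.

We use the following classical facts.

- *Dirichlet.* If $d\neq0$ has rational hull $V$, there are integer vectors $sd+o(1)$ in $V$ with $s\to+\infty$.
- *Kronecker.* If a subspace $K$ has rational hull $\mathbb R^n$, then $\mathbb Z^n+K$ is dense.
- *Hoffman* [7]. If $C$ is a polyhedral cone and $H$ a matrix, the distance from $x\in C$ to $C\cap\ker H$ is $O(|Hx|)$.
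- *Real algebraic geometry* [2]. For semialgebraic sets with algebraic coefficients, quantifier elimination, connected components, algebraic sample points and finite partitions into connected analytic semialgebraic manifolds are computable.

### 2.1 Standard Form

Split each continuous variable into an integer and a number in $[0,1]$. The linear constraints become $Ax+Bz\le b$, with $A$ and $x$ integral and $z$ bounded. They hold if and only if $Ax\le b'\le b-Bz$ for one of finitely many integer vectors $b'$. For each $b'$, describe the polytope of values of $z$ by barycentric coordinates. This splits (MI-QC) into finitely many problems

$$
\theta^*=\inf\{f(x,z):\ g(x,z)\le0,\ x\in P\cap\mathbb Z^n,\ z\in\Delta\},\tag{SF}
$$

where $P$ is a rational polyhedron and $\Delta$ is a standard simplex with vertices $\mathbf e_j$. It suffices to treat (SF).

Put $\Phi=(f,g)$ and $\Phi_j=(f_j,g_j)=\Phi(\cdot,\mathbf e_j)$. Then

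$$
\Phi(x,z)=\sum_j z_j\Phi_j(x)+\Phi_*(z),\tag{2.1}
$$

where $\Phi_*$ is quadratic. All the $f_j$ have the same quadratic part $F[x]$, and all the $g_j$ have the same quadratic part $G[x]$.

To *refine* $\Delta$ means to replace it by a rational polytope inside it, again in barycentric coordinates. This preserves $F$ and $G$ and cannot decrease $\theta^*$. A polytope of small diameter makes $\Phi_*$ uniformly small.

We call $\Phi$ *jointly unbounded* if $\max(f,g)$ is unbounded below on $(P\cap\mathbb Z^n)\times\Delta$. This implies $\theta^*=-\infty$.

### 2.2 Properties of Escaping Sequences

We suppress sequence indices and pass to subsequences freely. Statements about a sequence refer to all sufficiently late terms. By diagonalization, every rational polynomial of degree at most two may be assumed to have a limit in $[-\infty,+\infty]$ along it.

**Definition 2.1** A sequence $x$ in $\mathbb R^n$ is *escaping* if $|c^Tx|\to\infty$ for every nonzero $c\in\mathbb Q^n$. Two escaping sequences are *equivalent* if each rational linear form has the same limit along both.

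For $n\ge1$, we always write $t=|x|$ and $v=\lim x/t$. We denote by $V$ the rational hull of $v$, and by $\Pi$ the orthogonal projection onto $V$. A rational linear map that annihilates $v$ annihilates $V$.

If $x$ is escaping in a rational polyhedron $P$, then every equivalent sequence lies both in $P$ and in the interior of $0^+P$. A set containing no escaping sequence is covered by finitely many rational slabs $\{|c^Tx|\le M\}$. Otherwise, enumerate the slabs and choose the $\nu$th point outside the first $\nu$ of them.

**Lemma 2.1** *Let $x$ be escaping and let $\alpha>0$ be constant. Suppose that $s\ge-\alpha t/2$, that $u\in V$ is $o(t)$, and that $e$ is bounded or grows sufficiently slowly. Then $\alpha x+sv+u+e$ is equivalent to $x$ and has direction $v$.*

*Proof* By diagonalization, some rate tending to infinity is $o(|c^Tx|)$ for every nonzero rational $c$. Let $e$ be bounded by this rate. If $c^Tv\ne0$, the component along $v$ dominates. If $c^Tv=0$, then $c^Tu=0$ too. □

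**Lemma 2.2** *Let $x$ be escaping and $z\in\Delta$. There is an integer sequence $y=x+O(1)$ with $g(y,z)\le g(x,z)-|\nabla_xg(x,z)|$. If $G\ne0$, this gradient tends to infinity. The same statements hold for $f$.*

*Proof* If $G\ne0$, then $|Gx|\to\infty$. Move a distance $\sqrt n+2$ against the gradient, if it is nonzero, and round. The linear change is at most $-2|\nabla_xg|$. The quadratic change is bounded, and is zero if $G=0$. □

**Lemma 2.3** *Let $x$ be escaping in $P$, with $n\ge1$. There are primitive integer vectors $k\in V\cap0^+P$ arbitrarily close to the ray $\mathbb R_+v$. After shrinking $P$ and making a unimodular change of coordinates, $k$ is the first unit vector and*

$$
P=\{(u,x'):\ x'\in P',\ u\ge L(x')\}.
$$

*Here $L$ is rational affine, $x'$ is escaping in the rational polyhedron $P'$, and $u-L(x')\to\infty$.*

*Proof* Obtain $k$ from Dirichlet's theorem. Each inequality of $0^+P$ is either strict at $v$ or tight on all of $V$, so $k\in0^+P$. Add the inequality $k^Tx\ge0$, so that $u$ has at least one lower bound. Let $L$ be the lower bound that is largest along the sequence, and add the inequalities saying that it is largest. □

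The next lemma is related to the asymptotic flats of Peterzil and Starchenko [13].

**Lemma 2.4** *Let $Y\subseteq\mathbb R^n\times\mathbb R$ be semialgebraic with algebraic coefficients. One can decide whether $Y$ contains a sequence $(x,\tau)$ with $x$ escaping. If it does, the least possible limit of $\tau$ exists, is algebraic or $\pm\infty$, and can be computed exactly.*

*Proof* Replacing $\tau$ by $\tau/(1+|\tau|)$, assume that $\tau$ is bounded. For $0\le r\le n$, let $\mathcal V_r$ consist of the tuples $(v_1,\dots,v_r,\theta)$ with orthonormal $v_i$ and the following property. There is an $R$ such that, for every $M\ge1$, some $(x,\tau)\in Y$ satisfies

$$
\operatorname{dist}(x,\operatorname{span}\{v_i\})\le R,\qquad v_i^Tx\ge Mv_{i+1}^Tx\ \ (i<r),\qquad v_r^Tx\ge M,\qquad|\tau-\theta|\le1/M .
$$

The set $\mathcal V_r$ is semialgebraic. By taking successive limiting directions, every sequence in $Y$ has a subsequence of this form. Such a sequence is escaping exactly when no nonzero rational vector is orthogonal to all the $v_i$.

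Partition each $\mathcal V_r$ into connected analytic pieces. Discard a piece if one nonzero rational vector is orthogonal to the $v_i$ at all its points. This is decidable, since the real vectors with that property form a subspace with a computable algebraic basis. On a remaining piece, each nonzero rational vector defines a proper analytic subset. By Baire's theorem, the tuples of escaping sequences are dense in that piece.

The set of limits of $\tau$ along escaping sequences is closed, by diagonalization. It is therefore the closure of the projection of the remaining pieces onto the last coordinate. □

## 3 Pure Integer Case

In this section $f$ and $g$ depend only on $x$. For real $\lambda$, write

$$
h=f+\lambda g=H[x]+a^Tx+a_0 .
$$

### 3.1 Multipliers along Escaping Sequences

Let $x$ be escaping with $Gv\neq0$, and put $N=|\Pi Gx|$. The rational matrix $\Pi G$ is nonzero, so $N\to\infty$. According as $\Pi Gv$ is nonzero or zero,

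$$
N\asymp t,\qquad\text{or else}\qquad N=o(t)\ \text{ and }\ \Pi G\Pi=0.\tag{3.1}
$$

The first lemma adjusts $g$ without changing $h$.

**Lemma 3.1** *Suppose that $Gv\ne0$, that $h$ is invariant under translation along $v$, and that $\Pi Hx=o(N)$. Then $h$ is invariant along some $k\in V$ with $|k^TGx|\asymp N$. Whenever $y=x+o(N)$ and $\tau=o(tN)$, each of the equations*

$$
g(y+sk)=g(y)+\tau,\qquad G[y+sk]=G[y]+\tau
$$

*has a solution $s=o(t)$.*

*Proof* Put $V_1=V\cap\ker H\cap a^\perp$. The complexification of $V$ is spanned by the vectors $\varphi v$, where $\varphi$ runs over the field automorphisms of $\mathbb C$. If $\varphi\lambda=\lambda$, then $\varphi v$ lies in the complexification of $V_1$. Otherwise $G\varphi v=H\varphi v/(\lambda-\varphi\lambda)$. Hence $GV\subseteq GV_1+HV$. Since $\Pi Hx=o(N)$, some $k\in V_1$ has $|k^TGx|\asymp N$.

Both equations have a linear coefficient of order $N$ and the quadratic coefficient $G[k]$. If $G[k]\ne0$, then $N\asymp t$ by (3.1), so $\tau=o(N^2)$. In either case there is a root $s=O(|\tau|/N)$. □

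**Lemma 3.2** *Let $x$ be escaping in $P$, with $\lambda\ge0$, $Gv\ne0$ and $Hv=0$. Suppose that $h(x)\le O(1)$ and $f(x),g(x)\le O(t)$. Then $(f,g)$ is jointly unbounded, or $h$ is bounded below on $\mathbb R^n$.*

*Proof* Suppose that the pair is not jointly unbounded.

If $g(x)/t\to-\infty$, bounded moves keep $g\to-\infty$. For $\lambda>0$ we would have $Fv\ne0$, and a bounded move to integer points would make $f\le-t$. So $\lambda=0$, and Lemma 2.2 forces $F=0$. A nonconstant affine $f$ would tend to $-\infty$, so $h=f$ is constant. We may thus assume $g(x)=O(t)$, which gives $G[v]=0$.

(a) *No escaping sequence in $P$ with direction $v$ satisfies $g=O(t)$ and $h\le-\epsilon t$ for a constant $\epsilon>0$.*

Round such a sequence to integer points $y$. Since $\nabla h=o(t)$, bounded moves change $h$ by $o(t)$. Fix $\delta>0$ with $\lambda\delta<\epsilon$.

If $Gv$ is not a multiple of a rational vector, the numbers $e^TGv$ with $e\in\mathbb Z^n$ are dense. Some fixed $e$ then gives $\lim g(y+e)/t\in(-\delta,0)$. Both $g$ and $f=h-\lambda g$ tend to $-\infty$, a contradiction.

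Otherwise $Gv$ is a multiple of a rational $c\ne0$. Then $c^Tv=0$, so $\Pi Gv=0$. The function $g(y+sv)$ is affine in $s$, with slope of order $|c^Ty|\to\infty$. Choose $s=o(t)$ with $g(y+sv)=-\delta t$, and round $sv$ to $V\cap\mathbb Z^n$. The rounding changes $g$ by $o(t)$, and the whole move changes $h$ by $o(t)$. This gives the same contradiction.

(b) *Lemma 3.1 applies.*

For constant $\alpha>0$, we have $g(\alpha x)=O(t)$ and

$$
h(\alpha x)=\alpha^2h(x)+(\alpha-\alpha^2)a^Tx+O(1).
$$

Taking $\alpha=2$ and $\alpha=1/2$ in (a) gives $a^Tv=0$. Thus $h$ is invariant along $v$.

Put $M=|\Pi Hx|$, and suppose that $N=O(M)$. Then $N=o(t)$, so $\Pi G\Pi=\Pi F\Pi=0$. The vector $u=-t\,\Pi Hx/M^2$ lies in $V$ and is $o(t)$. It satisfies $g(x+u)=O(t)$ and $h(x+u)\le-2t+o(t)$, contrary to (a). Hence $\Pi Hx=o(N)$.

(c) *We may assume that $\ell:=-a^Tx\to\infty$ and $Hx=o(\ell)$.*

For bounded $e$, Lemma 3.1 gives $d=x+e+sk$ in the interior of $0^+P$, with $G[d]=0$ and $Gd\ne0$. If $H[d]<0$, both $F$ and $G$ are negative at some nearby rational recession direction, and the pair is jointly unbounded. Therefore

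$$
H[x+e]\ge0\quad\text{for every bounded sequence }e.\tag{3.2}
$$

Also $H[x]\le\ell+O(1)$. Taking $e$ of constant length $R$ opposite to $Hx$ gives $2R|Hx|\le\ell+O_R(1)$. If $\ell\to\infty$, it follows that $Hx=o(\ell)$.

If $\ell$ is bounded, then so is $Hx$, and (3.2) implies $H\succeq0$. Then $h$ is bounded below, as required, unless $a^Te<0$ for some $e\in\ker H$. In that case replace $x$ by $x+\rho e+sk$, where $\rho\to\infty$ slowly and $s$ restores the value of $g$. The hypotheses are preserved, and now $\ell\to\infty$.

(d) *The case $N=o(\ell)$ is impossible.*

Here $\Pi G\Pi=0$. Round $x/2$ to an integer point $y$, so that $h(y)\le-\ell/4+o(\ell)$. Fix $\delta>0$ with $\lambda\delta<1/4$, and solve $g(y+sk)=-\delta\ell$. Rounding $sk$ to $V\cap\mathbb Z^n$ changes $g$ by $O(N)$ and $h$ by $O(|Hx|+1)$. Both changes are $o(\ell)$, so the pair is jointly unbounded.

(e) *The case $\ell=O(N)$ is impossible.*

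Let $D=0^+P\cap\ker H$. Hoffman's bound gives $d_0=x+o(\ell)$ in $D$, and $G[d_0]=o(tN)$. Lemma 3.1 then gives $d=d_0+sk\in D$, of limiting direction $v$, with

$$
G[d]=0,\qquad a^Td<0,\qquad k^TGd\ne0 .
$$

We may assume that all the terms $d$ lie in the relative interior of one face of $D$, with span $U$. Since $d\pm k$ and $d\pm v$ lie in $D$, we have $k,v\in U$.

Near each term, the zeros of $G|_U$ form a connected analytic hypersurface of $U$. Its span is either $U$ or a hyperplane on which $G$ vanishes. There are at most two such hyperplanes, and one that contains infinitely many terms contains $v$. So for some term the span contains $v$. By Baire's theorem, this hypersurface has a nearby point $d'\in D$ whose rational hull $W$ contains the whole span. Then $k\in W$, and the three displayed relations hold for $d'$.

The functional $y\mapsto y^TGd'$ is nonzero on $W$ and vanishes at $d'$. It is therefore not a multiple of a rational functional on $W$, and its values on $W\cap\mathbb Z^n$ are dense. Fix $y_0\in P\cap\mathbb Z^n$ and $\delta>0$ with $\lambda\delta<-a^Td'$. Choose an integer point $y\in y_0+W$ with $\partial_{d'}g(y)\in(-\delta,0)$. Dirichlet's theorem gives integer points $y+sd'+o(1)$ in $y_0+W$, which lie in $P$ for large $s$. At these points $g=s\,\partial_{d'}g(y)+o(s)$ and $h=s\,a^Td'+O(1)$. Again the pair is jointly unbounded. □

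**Theorem 3.1** *Suppose that $f$ and $g$ are bounded above along an escaping sequence in $P$. Then the pair is jointly unbounded, or some convex combination of $f$ and $g$ is bounded below on $\mathbb R^n$.*

*Proof* Use induction on $n$. The case $n=0$ is trivial.

Suppose first that $(Fv,Gv)\neq0$. If some $e$ has $e^TFv<0$ and $e^TGv<0$, then rounding $x+Me$ for a large constant $M$ proves joint unboundedness. Otherwise a convex combination of $Fv$ and $Gv$ vanishes. Lemma 3.2 then applies, after exchanging $f$ and $g$ if $Gv=0$.

Now let $Fv=Gv=0$, and apply Lemma 2.3. Then

$$
\Phi(u,x')=\tilde\Phi(x')+(u-L(x'))\,r
$$

for some $r\in\mathbb Q^2$. If $r<0$, the pair is jointly unbounded. Otherwise the dual of the cone $\mathbb R_+^2+\mathbb R_+r$ has nonzero rational generators $\pi_1,\pi_2\ge0$, possibly equal. Apply the induction hypothesis to $(\pi_1^T\tilde\Phi,\pi_2^T\tilde\Phi)$.

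If this pair is jointly unbounded, then so is $\Phi$, because rounding $u$ upward has bounded cost. Otherwise $\pi^T\tilde\Phi$ is bounded below for some nonzero $\pi$ in the dual cone. Since $u-L(x')\to\infty$, we must have $\pi^Tr=0$. Hence $\pi^T\Phi$ is bounded below. □

### 3.2 Integer Points on Level Sets

Call a pair $\Psi$ of rational polynomials of degree at most two *tame* if some nontrivial real linear combination of them is bounded below on $\mathbb R^n$. Suppose that $\Psi$ is tame and bounded along an escaping sequence. After a rational change of basis of the pair, $\Psi=(f,g)$ and $h=f+\lambda g$ is bounded below. Then $H\succeq0$ and $Hx$ is bounded, so $K=\ker H$ has rational hull $\mathbb R^n$. If $\lambda$ is rational, $h$ is therefore constant.

Let $K_0=\ker F\cap\ker G$. A nonconstant $\Psi$ is *central* if it is invariant along $K_0$, and *parabolic* otherwise. Since $h$ is invariant along the rational space $K_0$, a parabolic pair has rational $\lambda$. For a central pair we work modulo $K_0$.

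**Lemma 3.3** *Let $\Psi$ be central, with $K_0=0$. Then $G$ is nonsingular and $E=\mathbb Q(\lambda)$ is a totally real number field. The space $\mathbb R^n$ is the $G$-orthogonal direct sum of the spaces $K_\mu=\ker(F+\mu G)$, where $\mu$ runs over the conjugates of $\lambda$. For $\mu\ne\lambda$, the form $G$ is definite on $K_\mu$. Finally, $f$ and $g$ have a common rational stationary point $x^0$.*

*Proof* The conjugate spaces $K_\mu$ span $\mathbb C^n$, and those for distinct $\mu$ are $G$-orthogonal. A vector in the radical of $G|_{K_\mu}$ is annihilated by $G$ and $F$, so it is zero. Thus the sum is direct, $G$ is nonsingular, and $\lambda$ is algebraic.

On $K_\mu$ we have $H=(\lambda-\mu)G$. If $\mu$ were nonreal, every $y\in K_\mu$ would satisfy $\bar y^THy=0$, forcing $Hy=Gy=0$. So $\mu$ is real, and definiteness follows from $H\succeq0$.

Let $x^0$ be the stationary point of $g$. The vector $\nabla f(x^0)=\nabla h(x^0)$ is rational and orthogonal to $K$, so it vanishes. □

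The matrix $-G^{-1}F$ makes $\mathbb Q^n$ a vector space over $E$. On it, $G$ is the trace of a quadratic form $Q$ over $E$ whose real conjugates are the forms $G|_{K_\mu}$. If $E\ne\mathbb Q$, one conjugate is definite, so $Q$ is anisotropic, meaning that it has no nontrivial zero over $E$.

Write $x_K$ for the component of $x-x^0$ in $K$. Take a common level set of all the conjugates of $Q(x-x^0)$ and delete the points with $x_K=0$. We call the connected components of what remains *sheets*. For a constant or parabolic pair, a sheet is simply a level set of $\Psi$. In every case $\Psi$ is constant on each sheet. For a central pair, all the conjugates are bounded on a level set of $\Psi$. Its integer points other than $x^0$ therefore lie in finitely many computable sheets.

We use two published results.

**(GS)** *One can decide whether a rational quadratic equation has a solution in nonnegative integers* [5]. The same follows for the integer points of a rational polyhedron, since these form a computable finite union of sets $b+B\mathbb Z_+^r$.

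**(C)** *If $Q$ is an anisotropic quadratic form over a totally real number field, the stabilizer of a lattice is cocompact in the product of the orthogonal groups of the real conjugates of $Q$* [3, 12].

If a form $B=\pm G|_K$ has exactly one negative eigenvalue, then $\{B\le0\}\setminus\{0\}$ has two components, called *opposite nappes*.

**Lemma 3.4** *Let $\Psi$ be tame and bounded along an escaping sequence $x$ in $P$, and let $y\in\mathbb Z^n$. In the central case, assume that $y_K\ne0$ and that $y_K$ and $\bar v=\lim x_K/|x_K|$ do not lie in opposite nappes. Then $P$ contains an integer point $y'$ with $\Psi(y')=\Psi(y)$.*

The additional assumption holds if $y$ and $x$ lie in one sheet. It also holds if $y$ lies within a fixed distance of a sufficiently late term of $x$.

*Proof* The constant case is trivial.

*Parabolic case.* Only $g$ matters. Normalize it to have integer coefficients and $g(y)=0$. Let $k\in\ker G$ be integral with $M=\partial_kg\ne0$. For every $p\equiv y\pmod M$, the point $p-(g(p)/M)k$ is an integer zero of $g$.

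Suppose that $Gv=0$. If $\partial_vg\ne0$, choose $k\in V$ and $p=x+O(1)$. Then $g(p)=o(t)$, and Lemma 2.1 finishes the proof. If $\partial_vg=0$, then $g$ is invariant along $V$, and we use induction on the dimension in $\mathbb R^n/V$. Integer points lift to $P$ because $V\cap0^+P$ spans $V$.

Suppose that $Gv\ne0$. Lemma 3.1 gives $d$ in the interior of $0^+P$ with $G[d]=0$ and $Gd\ne0$. We can arrange that $Gd$ is not a multiple of a rational vector. If $\operatorname{rank}G\ge3$, move $d$ along the cone, on which the direction of $Gd$ is continuous and nowhere locally constant. If the rank is two, failure would make $G$ a product of two rational linear forms. Then $|G[x]|/t\to\infty$, contrary to the boundedness of $g(x)$.

By density, for any $\delta>0$ some $p_0\equiv y$ has $|\partial_dg(p_0)|<\delta$. Dirichlet's theorem gives $p=p_0+sd+o(1)\equiv y$, and $|g(p)|\le2\delta s$. For small $\delta$ and large $s$, the corrected point lies in $P$.

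*Central case.* Work modulo $K_0$. We have $x_K=x+O(1)$. Lemma 3.1 gives $d\in K$ in the interior of $0^+P$, with $G[d]=0$ and direction close to $\bar v$.

If $\dim K=2$, then $Q$ is anisotropic even when $E=\mathbb Q$, because a product of two nonzero rational linear forms is unbounded along $x-x^0$. Hence $y_K^TGd\ne0$. If $\dim K\ge3$, arrange this by moving $d$ along the cone.

Define $B(p,p')=p^TGp'/(y_K^TGd)$ on $K$. For $e\in K$ that is $B$-orthogonal to $y_K$ and $d$, put

$$
u=y_K+e-\tfrac12\bigl(B(y_K,y_K)+B(e,e)\bigr)d .
$$

Then $B(u,u)=0$, $B(d,u)=1$ and $2B(y_K,u)=B(y_K,y_K)-B(e,e)$. We can make the last quantity positive. Otherwise $B(y_K,y_K)\le0$ and $B$ has exactly one negative eigenvalue. Since $B(y_K,d)>0$, the vectors $y_K$ and $d$ would lie in opposite nappes.

Approximate $\operatorname{span}(d,u)$ by the component in $K$ of an anisotropic plane $U$ over $E$. Anisotropy needs an argument only when $E=\mathbb Q$ and $n\ge3$. In that case take an approximating plane with a rational $G$-orthogonal basis $e_1,e_2$. Modulo a large prime, the form $-G[e_1]G[\cdot]$ on the orthogonal complement of $e_1$ represents a nonresidue, because its rank is at least two. Replace $e_2$ by an integer vector of nearly the same direction in that residue class.

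By (C), some lattice isometry $T$ of $U$ expands the isotropic direction near $d$ and contracts the one near $u$. Extend $T$ by the identity on the orthogonal complement of $U$. It preserves $F$, $G$ and a lattice $L_0\subseteq\mathbb Z^n$ of finite index. Choose $M$ with $y-x^0\in M^{-1}L_0$. After replacing $T$ by a power, it acts trivially on the finite group $M^{-1}L_0/L_0$.

The points $x^0+T^j(y-x^0)$ are then integral and have the value $\Psi(y)$. Since $B(y_K,u)>0$ and the other conjugate forms are definite, they tend to infinity in a direction close to $d$. This direction is interior to the projected recession cone, so these points eventually lift to integer points of the original polyhedron. □

Call a set *elementary* if it has the form $\{x\in P:\Psi(x)=0\}$, where $P$ is a rational polyhedron and $\Psi$ is tame on its affine hull. Tameness is decidable by quantifier elimination.

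**Lemma 3.5** *One can decide whether an elementary set contains an integer point.*

*Proof* Use induction on $\dim P$, and parametrize the integer points of its affine hull, if any, by $\mathbb Z^n$. Lemma 2.4 decides whether the set contains an escaping sequence. If not, search for a finite cover by rational slabs. The integer points then lie in finitely many hyperplanes, and induction applies.

Otherwise the preceding structure is available. If $\lambda$ is rational, then $h$ is constant and (GS) applies. If $\lambda$ is irrational and $\Psi$ is nonconstant, handle $x^0+K_0$ by induction and consider the finitely many relevant sheets $Y$.

We first decide whether $Y$ has an integer point, ignoring $P$. Work modulo $K_0$ with origin $x^0$. Let $\mathbf O$ be the identity component of the product of the orthogonal groups, and let $\Gamma\subset\mathbf O$ stabilize the shifted integer lattice. Both preserve $Y$, and $\Gamma$ is cocompact by (C).

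Each limiting direction of $Y$ is an isotropic vector of $K$, which $\mathbf O$ can contract by an arbitrarily large factor. By cocompactness, so can $\Gamma$. By compactness of the set of directions, there are a radius $R$ and finitely many elements of $\Gamma$ such that every point of $Y$ of norm greater than $R$ has its norm halved by one of them. Search for such a radius and such lattice automorphisms of $Y$, verifying the property by quantifier elimination. It then suffices to inspect the ball of radius $R$.

Suppose that $Y$ has an integer point. If $Y\cap P$ contains an escaping sequence, Lemma 3.4 gives a positive answer. Otherwise cover $Y\cap P$ by slabs and use induction. □

## 4 Mixed-Integer Case

We return to (SF). Consider a sequence $w=(x,z)$, where $x$ is escaping in $P$ and $z\to z^0\in\Delta$.

When $Fv=Gv=0$, the slope $\sigma(z)=\partial_v\Phi(\cdot,z)$ is independent of $x$ and affine in $z$. Denote its second component by $\beta(z)$. In this case $\nabla_x\Phi=o(t)$, and

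$$
\Phi(x,z')-\Phi(x,z)=t\bigl(\sigma(z')-\sigma(z)\bigr)+o(t)\,|z'-z|.\tag{4.1}
$$

Call the sequence *degenerate* if $Fv=Gv=0$ and $\sigma(z^0)=0$.

### 4.1 Rounding Theorem

**Lemma 4.1** *Suppose that $w$ is nondegenerate, that $\Phi(w)$ is bounded above, and that $\Phi$ is not jointly unbounded. After a refinement containing $z$, there is a function $h$, equal to $g$ or to $f+\lambda g$ with $\lambda\ge0$, such that each $h_j=h(\cdot,\mathbf e_j)$ satisfies one of the following:*

- *$h_j(x)\to+\infty$;*
- *$h_j$ is bounded below on $\mathbb R^n$ and bounded along $x$.*

*The corresponding combination of $Fv$ and $Gv$ vanishes. If $Fv=Gv=0$, then $\partial_vh(\cdot,z^0)=0$.*

*Proof* If $(Fv,Gv)\ne0$, obtain the vanishing combination as in Theorem 3.1. Since $\Phi_j(x)=\Phi(w)+O(t)$, Lemma 3.2 applies at every vertex where $h_j(x)$ is bounded above.

Let $Fv=Gv=0$. Neither $\sigma(z^0)<0$ nor $\sigma(z^0)>0$ is possible, as one sees by rounding $x\pm tv/2$. Exchanging $f$ and $g$ if necessary, we have $\beta(z^0)\ne0$, and some $h=f+\lambda g$ with $\lambda\ge0$ has zero slope at $z^0$. Refine so that $|\beta-\beta(z^0)|\le|\beta(z^0)|/4$ on $\Delta$. Put $\gamma_j=\partial_vh_j$, so that $h_j(x)=h(w)+t\gamma_j+o(t)$.

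Consider a vertex with $h_j(x)\le h(w)+O(1)$. One exists by (2.1), and it has $\gamma_j\le0$. Choose $|s|\le t/2$ with $g_j(x+sv)=g(w)$. Then $f_j(x+sv)$ is bounded above, and tends to $-\infty$ if $\gamma_j<0$.

By Theorem 3.1, a convex combination of $f_j$ and $g_j$ is bounded below on $\mathbb R^n$. Its slope along $v$ vanishes, so its coefficient of $f_j$ is positive. Hence $f_j(x+sv)$ is bounded below, $\gamma_j=0$, and the combination is proportional to $h_j$.

It follows that $h(w)$ is bounded. The same argument now applies at every vertex where $h_j(x)$ is bounded above. □

**Definition 4.1** An escaping sequence $x$ is *admissible* if the following holds for every tame pair $\Psi$ that is bounded along $x$ and whose quadratic parts have the same span as $F,G$. The pair has a constant value $p$ along $x$, and every rational polyhedron containing $x$ has an integer point at which $\Psi=p$.

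**Theorem 4.1** *Let $x$ be escaping in $P$, and let $z\in\Delta$ satisfy $g(x,z)\le0$ and $f(x,z)\to\theta<+\infty$. If $\theta=-\infty$, or if $x$ is admissible, then $\theta^*\le\theta$.*

*Proof* Use induction on $n$. The case $n=0$ is immediate. Assume $\theta^*>-\infty$.

Parts 1 and 2 treat nondegenerate sequences and do not use the induction hypothesis. Take $h$ from Lemma 4.1. Let $J$ index the vertices at which $h_j(x)$ is bounded, and let $\Delta_J$ be the face they span. By (2.1), $h(w)$ and all the terms $z_jh_j(x)$ are bounded. In particular, $z^0\in\Delta_J$.

**Part 1: $h=g$.** For $j\in J$, the rational polynomial $g_j$ is bounded below on $\mathbb R^n$ and bounded along $x$, so it is constant. Obtain $z'$ from $z$ by moving all the weight outside $J$ to a vertex in $J$. Then $z'-z\to0$ and $g(x,z')\le g(x,z)\le0$. Thus $g(y,z')\le0$ for every $y$, while $f(x,z')\le o(t)$.

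If $Fv\ne0$, Lemma 2.2 gives $\theta^*=-\infty$. Otherwise $\partial_vf(\cdot,z^0)\ne0$, and rounding one of $x\pm tv/2$ gives the same contradiction.

**Part 2: $h=f+\lambda g$.** Now $\theta$ is finite, so $x$ is admissible. Moreover, $\lambda g(w)$ is bounded, and (2.1) gives $\lim h(x,z^0)\le\theta$.

For $\bar z\in\Delta_J$, consider the affine maps $D_j=\Phi_j-\Phi(\cdot,\bar z)$. In both applications below, their linear parts are rational. For each unbounded $D_j(x)$, let $r_j$ be its limiting direction. Let $\mathcal R\subseteq\mathbb R^2$ be the cone generated by the $r_j$. Lemma 4.1 gives $(1,\lambda)\cdot r_j\ge0$.

*Claim. Suppose that every rational polyhedron containing $x$ has an integer point $y$ with $\Phi(y,\bar z)=p$. If $p+r\le(\theta',0)$ for some $r\in\mathcal R$, then $\theta^*\le\theta'$.*

To prove the claim, use shrinking rational polyhedra to obtain an integer sequence $y$ in $P$ with $\Phi(y,\bar z)=p$, along which the relevant $D_j(y)$ tend to infinity in the directions $r_j$. For $\rho_j\ge0$, the points

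$$
z'=\bar z+\sum_j\frac{\rho_j}{|D_j(y)|}(\mathbf e_j-\bar z)
$$

lie in $\Delta$, and $\Phi(y,z')\to p+\sum_j\rho_jr_j$. Write $r=\sum_j\rho_jr_j$. If a direction with $\rho_j>0$ has nonzero second component, an arbitrarily small change of $\rho_j$ makes the limit of $g$ negative, which proves the claim. Otherwise every direction used is $(1,0)$. Then $p\le(\theta',0)$, and $(y,\bar z)$ itself proves the claim.

*Case (a): all $g_j(x)$ with $j\in J$ are bounded.* The corresponding pairs $\Phi_j$ are tame and bounded along $x$, so they differ by constants. Admissibility gives the hypothesis of the claim for $\bar z=z^0$ and the constant value $p=(p_1,p_2)=\Phi(x,z^0)$. Also,

$$
\Phi(w)=p+\sum_{j\notin J}z_jD_j(x)+o(1).
$$

If every term of the sum is bounded, its limit is the required $r$ for $\theta'=\theta$.

Otherwise, every unbounded term has direction $\pm(\lambda,-1)$, since its $h$-component is bounded. As $g(w)\le0$, the direction $(\lambda,-1)$ occurs. If $\lambda>0$, then $g(w)$ is bounded, so both directions occur. Take $r=p_2(\lambda,-1)$, except that $r=0$ if $\lambda=0$ and $p_2<0$. Since $p_1+\lambda p_2\le\theta$, the claim applies.

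*Case (b): some $g_j(x)$ with $j\in J$ is unbounded.* Fix $\theta'>\theta$. The points $\bar z\in\Delta_J$ for which $g(x,\bar z)$ is bounded lie in a proper affine subspace. Choose a rational $\bar z\in\Delta_J$ close to $z^0$ with

$$
\lim h(x,\bar z)<\theta',\qquad \varsigma\, g(x,\bar z)\to+\infty,\qquad\varsigma\in\{1,-1\}.
$$

If $\lambda=0$ and $\varsigma=-1$, then $f(\cdot,\bar z)$ is constant, and Lemma 2.2 gives $\theta^*\le\theta'$. In all other cases,

$$
\varsigma\sum_jz_j\bigl(g_j(x)-g(x,\bar z)\bigr)\to-\infty .
$$

The $h$-component of each $z_jD_j(x)$ is bounded, so $\varsigma(\lambda,-1)\in\mathcal R$.

In these cases we also have $|g(x,\bar z)|\le|g(x,\bar z)-g(w)|+O(1)$. Hence there is an equivalent sequence $\hat x$ with $g(\hat x,\bar z)=0$ and $h(\hat x,\bar z)=h(x,\bar z)$. If $Gv\ne0$, this follows from Lemma 3.1. Otherwise, by (4.1), it suffices to move along $v$ by at most $t/2$.

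Let $K=\ker H$. The normalized gradient of $g(\cdot,\bar z)$ at $\hat x$ has a limit that is not orthogonal to $K$. For rational $\lambda$ this is clear, since $K=\mathbb R^n$. For irrational $\lambda$ it follows from the nondegeneracy of $G$ on $K/K_0$. By Kronecker's theorem and compactness of the torus, any point can be rounded by a uniformly bounded move in $K$ followed by a move of prescribed small size.

So we may move $\hat x$ a large fixed distance within $K$ and then round in this way. We obtain integer points $y=\hat x+O(1)$ with

$$
h(y,\bar z)<\theta',\qquad\varsigma\,g(y,\bar z)>0 .
$$

Fix a sufficiently late term and put $p=\Phi(y,\bar z)$. Lemma 3.4, applied to $\hat x$, gives the hypothesis of the claim. The vector $r=p_2(\lambda,-1)\in\mathcal R$ yields $\theta^*\le\theta'$.

**Part 3: reduction of a degenerate sequence.** We show that we may assume either that $\beta\equiv0$, or that $g(w)$ is bounded above by a negative constant. In the second case the limit of $f$ may increase by an arbitrarily small amount.

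If $\beta(\mathbf e_j)<0$ for some $j$, replace $z$ by $z+(\epsilon/t)(\mathbf e_j-z)$. By (4.1), this changes $\Phi$ by $\epsilon\sigma(\mathbf e_j)+o(1)$, as required.

Otherwise $\beta\ge0$ on $\Delta$. Let $s$ be the total weight of $z$ on the vertices where $\beta>0$. Obtain $z'$ by moving this weight to a vertex where $\beta=0$. This decreases $g$ by at least a constant multiple of $ts$, and changes $f$ by $O(ts)$. If $ts\to0$, use $z'$ and restrict to the face $\{\beta=0\}$. Otherwise move the fraction $\epsilon/(ts)$ of the way from $z$ to $z'$.

In the two remaining parts we apply Lemma 2.3. Since $Fk=Gk=0$, the slope $\partial_k\Phi(\cdot,z)$ depends only on $z$. Since $\sigma(z^0)=0$, we can choose $k$ so that this slope is arbitrarily small near $z^0$. Admissibility passes from $x$ to $x'$, because $F$ and $G$ do not involve $u$.

**Part 4: $\beta\equiv0$.** Here $g$ is invariant along $V$. If $\partial_kf(\cdot,z)<0$ along the sequence, Lemma 2.2 gives a feasible point $(y,z)$. The ray from it in direction $k$ then gives $\theta^*=-\infty$.

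Otherwise, given $\delta>0$, refine so that $0\le\partial_kf\le\delta$ on $\Delta$. Substituting $u=L(x')$ preserves $g$ and does not increase $f$. Apply the induction hypothesis, and round $u$ upward at a cost of at most $\delta$. This gives $\theta^*\le\theta+\delta$.

**Part 5: $g(w)$ is bounded above by a negative constant.** Fix a rational $\theta'>\theta$ and a rational $\delta>0$ with $\Phi(w)\le(\theta',0)-4\delta\mathbf 1$. Refine so that $|\Phi_*|\le\delta$. Every point of a planar polygon is componentwise at least some point of an edge. So there are vertices $i,j$ and a sequence $\zeta\in[0,1]$ along which

$$
\Psi(x,\zeta):=(1-\zeta)\Phi_i(x)+\zeta\Phi_j(x)-(\theta',0)+\delta\mathbf 1\le-2\delta\mathbf 1 .
$$

It suffices to find an integer point of $P$ and a value of $\zeta$ with $\Psi\le0$. If the sequence is nondegenerate for $\Psi$, Parts 1 and 2 provide them. Assume it is degenerate, with $\zeta\to\zeta^0$.

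On $V$, consider the rational quadratic form

$$
\omega(k)=\det\bigl(\partial_k\Psi(\cdot,0),\ \partial_k\Psi(\cdot,1)\bigr).
$$

Suppose that $\omega\not\equiv0$. Then $\zeta^0$ is irrational, since otherwise the slope at $\zeta^0$ would vanish on all of $V$. Likewise, neither component of $\partial_v\Psi(\cdot,\zeta)$ vanishes identically in $\zeta$. These slopes therefore form a segment with $0$ in its relative interior, parallel to neither axis.

If the segment does not already meet the open negative quadrant, it has negative slope. Now $\omega(v)=0$ and $\nabla\omega(v)\ne0$, so $\omega$ takes both signs near $v$. For a suitable $k\in V$ near $v$, the corresponding segment passes below the origin and meets that quadrant. In either case, some rational $k\in V\cap0^+P$ and some $\zeta$ have $\partial_k\Psi<0$. Then $\Psi$ is jointly unbounded, and we are done.

Suppose finally that $\omega\equiv0$, and choose $k$ as in Part 3. On a rational interval $I$ of positive length containing the sequence $\zeta$, we can write

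$$
\partial_k\Psi(\cdot,\zeta)=b(\zeta)\,r,\qquad |b(\zeta)\,r|<\delta/2,
$$

where $r\in\mathbb Q^2$ and $b$ is affine, nonnegative and not identically zero. Put

$$
C=\mathbb R^2_++\mathbb R_+r,\qquad\tilde\Psi(x',\zeta)=\Psi(L(x'),x',\zeta)+\delta\mathbf 1 .
$$

Along the sequence, $\tilde\Psi+\delta\mathbf 1\in-C$. We claim that $\tilde\Psi\in-C$ at some integer $x'\in P'$ and some $\zeta\in I$.

This is trivial if $C$ is the plane, and follows from Lemma 2.2 if $C$ is a half-plane. Otherwise the dual cone has independent rational generators $\pi_1,\pi_2\ge0$, where $\pi_1$ has positive first component. Apply the induction hypothesis with objective $\pi_1^T\tilde\Psi$ and constraint $\pi_2^T\tilde\Psi\le0$. The quadratic parts have the same span as before. The objective has a negative limit, which is $-\infty$ if $\theta=-\infty$. This proves the claim.

Thus $\tilde\Psi(x',\zeta)+sr\le0$ for some $s\ge0$. Perturb $\zeta$ so that $b(\zeta)>0$, changing $\tilde\Psi$ by less than $\delta/2$. Then $u=\lceil L(x')+s/b(\zeta)\rceil$ gives $\Psi(u,x',\zeta)\le0$. □

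### 4.2 Optimal Objective Value

Along a sequence of integer points, the bounded rational linear forms may be assumed constant. They define a rational affine subspace $A$ containing the sequence. After identifying $A\cap\mathbb Z^n$ with $\mathbb Z^{\dim A}$, the sequence is escaping. We then say that it *escapes within $A$*.

**Corollary 4.1** *We have $\theta^*=-\infty$ if and only if, for some rational affine subspace $A$ containing an integer point, there is a real sequence $x\in P$ escaping within $A$ and a sequence $z\in\Delta$ with $g(x,z)\le0$ and $f(x,z)\to-\infty$. For each $A$, this condition is decidable.*

*Proof* A minimizing sequence proves necessity. Theorem 4.1 on $A$ proves sufficiency, and Lemma 2.4 proves decidability. □

**Theorem 4.2** *If $\theta^*$ is finite, it is algebraic.*

*Proof* Restricting to a subspace, take a minimizing sequence whose integer part $x$ is escaping. We find a class of admissible escaping sequences that includes $x$ and is described as in Lemma 2.4. By Theorem 4.1, $\theta^*$ is then the least limit of $f$ along the sequences of this class that satisfy the real constraints. Lemma 2.4 shows that it is algebraic.

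Consider rational pairs whose quadratic parts have the same span as $F,G$. Suppose that one such pair $\Psi$ is bounded along $x$. We may assume it is constant there. If $\Psi$ is constant along an escaping sequence, any other such pair bounded along that sequence is an invertible affine image of $\Psi$. Indeed, after the quadratic parts are matched, the difference is affine and bounded, hence constant.

If $\Psi$ is not tame, all escaping sequences in its level set are therefore vacuously admissible. If it is tame, a subsequence of $x$ lies in one sheet. This sheet contains integer points, so all escaping sequences in it are admissible by Lemma 3.4.

Suppose instead that no such pair is bounded along $x$. Then for $Q_0=F$ or $Q_0=G$, the sequence $(x,Q_0[x])$ is escaping in $\mathbb R^{n+1}$. Every sequence with this property is vacuously admissible, and we apply Lemma 2.4 on the graph of $Q_0$. □

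### 4.3 Algorithm

Enumerate as $S_1,S_2,\dots$ the following subsets of $\mathbb R^n$:

- the sets $\{0<q(x)<1\}$, where $q$ has integer coefficients and degree at most two;
- the elementary sets that contain no integer point.

Lemma 3.5 makes this enumeration effective. Define

$$
\theta_m=\inf\{f(x,z):\ g(x,z)\le0,\ x\in P\setminus(S_1\cup\dots\cup S_m),\ z\in\Delta\}.
$$

Each $\theta_m$ is a lower bound for $\theta^*$ and can be computed exactly by quantifier elimination.

**Theorem 4.3** *The bounds $\theta_m$ increase to $\theta^*$.*

*Proof* Suppose that $\theta=\lim\theta_m<\theta^*$. Choose a feasible point of the $m$th relaxation so that the objective values tend to $\theta$. This sequence eventually avoids each $S_i$. Hence every integer polynomial of degree at most two that is bounded along it eventually takes integer values, and may be assumed constant.

The sequence therefore escapes within a rational affine subspace $A$. Since $A$ is elementary, it must contain an integer point. Now let $\Psi$ be tame on $A$ and bounded along the sequence, with constant value $p$. For a rational polyhedron $P'\subseteq A$ containing the sequence, the elementary set $\{x\in P':\Psi(x)=p\}$ must also contain an integer point. Thus the sequence is admissible on $A$. Theorem 4.1 gives $\theta^*\le\theta$, a contradiction. □

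**Algorithm 1: Solving problem (SF) to a given tolerance $\varepsilon$**

**Step 1** Decide feasibility by [4]. If the problem is infeasible, stop. Otherwise enumerate the rational affine subspaces containing integer points as $A_1,A_2,\dots$, and set $m=1$.

**Step 2** Test the condition of Corollary 4.1 for $A_m$. If it holds, return $\theta^*=-\infty$.

**Step 3** Compute $\theta_m$. For each $x\in P\cap\mathbb Z^n$ with $|x|\le m$, solve the compact problem in $z$ exactly. Let $U_m$ be the least value found, or $+\infty$ if there is none.

**Step 4** If $U_m\le\theta_m+\varepsilon$, return a point with algebraic coordinates attaining $U_m$. Otherwise increase $m$ by one and go to Step 2.

*Proof of Theorem 1.1* If $\theta^*=-\infty$, Step 2 eventually stops the algorithm. If $\theta^*$ is finite, then $U_m$ decreases to it and $\theta_m$ increases to it, so Step 4 eventually stops the algorithm. Applying this and Theorem 4.2 to the finitely many problems of Sect. 2.1 proves both statements. □

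## 5 Examples

The first example shows why quadratic level sets enter the algorithm, even for a second-order cone constraint.

**Example 5.1** For integers $x_1,x_2$ and real $z$, consider

$$
\begin{aligned}
\inf\quad&2(x_1^2-2x_2^2-1)+x_1z\\
\text{s.t.}\quad&\sqrt{(4x_2^2-x_2z+z^2+3)/2}\le x_1,\qquad 5x_1\ge7x_2\ge0,\qquad z\ge0 .
\end{aligned}
$$

Put $q=x_1^2-2x_2^2-1$. The cone constraint reads $x_2z\ge1+z^2-2q$. If $q\ge1$, the objective is at least $2$. If $q\le-1$, it is at least $2q+\frac75(1-2q)\ge\frac{11}5$. If $q=0$, it exceeds $x_1/x_2>\sqrt2$, and its minimum over $z$ tends to $\sqrt2$ along the solutions of this Pell equation. Thus $\theta^*=\sqrt2$, and it is not attained.

The continuous relaxation has an escaping sequence on the hyperbola $q=1/2$, with $z=0$ and objective value $1$. No finite set of linear split disjunctions can therefore raise its bound above $1$.

The second example explains the tolerance in Theorem 1.1(ii).

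**Example 5.2** Write a prime for conjugation in $\mathbb Z[\sqrt2]$, and fix $b\in\mathbb Z[\sqrt2]$ with $b'>0$. Let $\xi=x_1+x_2\sqrt2$, $\eta_1$ and $\eta_2$ range over this ring. The identity

$$
\xi(\xi-b)-\sqrt2(\eta_1^2+\eta_2^2)=A+B\sqrt2
$$

defines integer quadratic polynomials $A,B$ in six variables. Choose an integer $M\ge b'^2/4$, and put $f_0=A+MB$ and $g_0=-A-(M+1)B$. Consider

$$
\begin{aligned}
\inf\quad&2f_0+x_1z-z^2/2\\
\text{s.t.}\quad&2g_0+1\le x_2z,\qquad\tfrac75x_2\le x_1\le\tfrac32x_2,\qquad x_2\ge2,\qquad0\le z\le1 .
\end{aligned}
$$

We show that $\theta^*<\sqrt2$ if and only if

$$
(3+2\sqrt2)^j-b=\sqrt2(\eta_1^2+\eta_2^2)\tag{5.1}
$$

has a solution with an integer $j\ge1$ and $\eta_1,\eta_2\in\mathbb Z[\sqrt2]$.

Conjugating the defining identity gives

$$
(M+1+\sqrt2)f_0+(M+\sqrt2)g_0=A-B\sqrt2\ge-M .
$$

At integer points, $g_0<0$ therefore implies $f_0\ge1$, and $g_0\ge0$ implies $f_0\ge-g_0$. If $f_0\ge1$, the objective is at least $2$. If $g_0\ge1$, it is at least $-2g_0+1.15(2g_0+1)\ge1.45$. A value below $\sqrt2$ thus requires $f_0=g_0=0$.

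In that case $A=B=0$, which forces $\xi'\ge0$ and hence $N:=x_1^2-2x_2^2\ge1$. The best choice $z=1/x_2$ has value

$$
\sqrt2+\frac1{x_2^2}\left(\frac{N}{x_1/x_2+\sqrt2}-\frac12\right).
$$

This is below $\sqrt2$ exactly when $N=1$, that is, when $\xi=(1+\sqrt2)^{2j}$ with $j\ge1$. All these points satisfy the linear constraints. Dividing the equation $A+B\sqrt2=0$ by this square of a unit gives (5.1).

We know of no algorithm that decides (5.1) for general $b$. An algorithm identifying $\theta^*$ exactly would provide one.

## 6 Conclusion

With rational data and one second-order cone or quadratic constraint, a mixed-integer quadratic program has decidable feasibility and unboundedness. Its finite optimal value is algebraic and can be approached, with certified accuracy, by exactly feasible points. This holds for arbitrary polyhedral side constraints and unbounded regions.

The proof gives no bound on the running time. It also does not identify the optimal value exactly or decide whether it is attained. Example 5.2 shows that exact identification would require deciding the exponential equations (5.1).

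## References

[1] Ari, C., Hildebrand, R.: Curvature batching for integer and mixed-integer quadratic programming. arXiv:2604.04851 (2026)

[2] Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)

[3] Borel, A., Harish-Chandra: Arithmetic subgroups of algebraic groups. Ann. Math. **75**, 485–535 (1962)

[4] Del Pia, A., Dey, S.S., Molinaro, M.: Mixed-integer quadratic programming is in NP. Math. Program. **162**, 225–240 (2017)

[5] Grunewald, F., Segal, D.: On the integer solutions of quadratic equations. J. Reine Angew. Math. **569**, 13–45 (2004)

[6] Guo, X., Deng, Z., Fang, S.-C., Wang, Z., Xing, W.: Quadratic optimization over a second-order cone with linear equality constraints. J. Oper. Res. Soc. China **2**, 17–38 (2014)

[7] Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)

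[8] Jeroslow, R.G.: There cannot be any algorithm for integer programming with quadratic constraints. Oper. Res. **21**, 221–224 (1973)

[9] Khachiyan, L., Porkolab, L.: Integer optimization on convex semialgebraic sets. Discrete Comput. Geom. **23**, 207–224 (2000)

[10] Matiyasevich, Y.V.: Hilbert's Tenth Problem. MIT Press, Cambridge (1993)

[11] Meyer, R.R.: On the existence of optimal solutions to integer and mixed-integer programming problems. Math. Program. **7**, 223–235 (1974)

[12] Mostow, G.D., Tamagawa, T.: On the compactness of arithmetically defined homogeneous spaces. Ann. Math. **76**, 446–463 (1962)

[13] Peterzil, Y., Starchenko, S.: Algebraic and o-minimal flows on complex and real tori. Adv. Math. **333**, 539–569 (2018)

[14] Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. **49**, 371–418 (2007)

[15] Siegel, C.L.: Zur Theorie der quadratischen Formen. Nachr. Akad. Wiss. Göttingen Math.-Phys. Kl. II, 21–46 (1972)
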